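# Deep Label-Free Gates for Near-Minimax Regression of Differences of Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Differences of Lipschitz convex functions include convex functions, functions with bounded second derivatives, and ReLU networks of any depth with bounded path norm. Their minimax squared error from $n$ samples in dimension $d$ is of order $n^{-4/(d+4)}$. Published estimators either miss this exponent in high dimension or need time whose exponent grows with $d$, even for convex functions. We show that this trade-off is unnecessary. For every $\delta>0$, we obtain error $O_{d,\delta}(n^{-4/(d+4)+\delta})$ in polynomial time, with an exponent that depends on neither $d$ nor $\delta$. The input distribution is arbitrary and unknown, and the model may be misspecified. Our estimator follows the principle of semi-random features: gates are fixed without looking at the labels, and they multiply trainable linear units. The main step is an approximation theorem. For every input distribution, one small family of gates serves all convex functions at once, although no such family serves all distributions.

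## Introduction

A difference of convex (DC) functions can have kinks of any position and orientation. Nevertheless, DC functions can be estimated at the same rate, $n^{-4/(d+4)}$, as twice differentiable ones. Existing estimators fall into two groups:

- Least squares estimators solve a quadratic program in time $\mathrm{poly}(n,d)$. For $d\ge5$, their worst-case error is of order $n^{-2/d}$ up to logarithms, already for convex functions (Kur et al. 2020). In high dimension, they need roughly the square of the optimal sample size.
- Search-based estimators reach the optimal exponent. Searching a net of the class takes exponential time. For convex functions and a known regular input density, Kur and Putterman (2022) instead search over simplices, in time $n^{O(d)}$. They point out the contrast with the $n^{O(1)}$ time of least squares.

Is the optimal statistical exponent compatible with a dimension-free computational exponent? The obstacle is geometric. A convex function is nearly affine on regions that may be thin in many directions, and the shape of such a region has about $d^2$ parameters. For a DC function, the two convex parts can nearly cancel, so a coarse fit need not reveal these shapes.

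We answer the question positively by not learning most of each shape from the labels. The idea comes from the semi-random features of Kawaguchi et al. (2017), which separate untrained gates from trained linear weights. We prove the following:

- For every input distribution, a small menu of gates partitions the space almost optimally for every convex function.
- The menu must depend on the input distribution.
- Stacking menus of constant size gives a deep model that is built from unlabeled inputs and trained exactly in polynomial time.
- The trained model satisfies a nearly sharp oracle inequality with remainder $n^{-4/(d+4)+\delta}$, under every input distribution.

## Background

**The regression problem.** Let $\Omega=[-1,1]^d$. Let $\mathcal C$ be the set of convex functions on $\mathbb R^d$ whose subgradients lie in $[-1,1]^d$, and define
$$\mathcal D=\{f=f_1-f_2:\ f_1,f_2\in\mathcal C,\ |f|\le1\text{ on }\Omega\}.$$
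We observe $n\ge2$ independent copies of $(X,Y)$. Here $X$ has an arbitrary distribution on $\Omega$, and
$$Y=f^*(X)+\xi,\qquad |f^*|\le1,\qquad \mathbb E[e^{\theta\xi}\mid X]\le e^{\theta^2/2}\ \text{ for all }\theta\in\mathbb R. \tag{1}$$
We do not assume $f^*\in\mathcal D$. Other known bounds reduce to these by rescaling. We write $\|\cdot\|$ for the $L^2$ norm under the law of $X$, and put $\gamma=d/(d+4)$.

**Minimax rate.** The entropy of $\mathcal D$ at scale $\varepsilon$ is $O_d(\varepsilon^{-d/2})$ (Bronshtein 1976), so estimators based on nets attain $n^{-4/(d+4)}$ (Yang and Barron 1999). The class contains a ball of twice differentiable functions. Hence this rate cannot be improved for uniform inputs and Gaussian noise (Stone 1982).

**Efficient estimators.** Siahkamari et al. (2020) fit DC functions by quadratic programming and prove the rate $n^{-2/(d+4)}\log n$. Balázs (2025) attains the rate $n^{-2/(d+2)}$ of the larger Lipschitz class, up to logarithms. The closest result is that of Kur and Putterman (2022). They require a convex $f^*$ and a known input density bounded above and below. We remove these assumptions and the dependence of the time exponent on $d$. Their result is stronger in two respects: it loses only logarithmic factors, and it allows noise with only a finite variance.

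**Semi-random features.** Kawaguchi et al. (2017) use units $\mathbb 1\{\mathbf x^\top\mathbf r>0\}\,\mathbf x^\top\mathbf w$, where $\mathbf x=(1,x)$, the vector $\mathbf r$ is random, and only $\mathbf w$ is trained. A deep model of this kind is a sum over paths, each contributing a product of fixed gates times a linear function. We keep this structure, but our gates take their randomness from the unlabeled sample.

## Label-Free Gates

Fix a resolution $t\in(0,1)$ with $1/t$ an integer. Let $\rho=t/(4d)$ and $\Gamma=\rho\mathbb Z^d\cap\Omega$. Ties in rounding are broken by a fixed rule.

Affinely independent points $p_0,\dots,p_r$ define a *chart* $\chi:\mathbb R^d\to\Gamma$. Write the orthogonal projection of $x-p_0$ onto the span of the vectors $p_k-p_0$ as $\sum_k c_k(p_k-p_0)$. Then $\chi(x)$ is the point of $\Gamma$ nearest to $2^{-d}(c_1,\dots,c_r,0,\dots,0)$.

A *gate* is a function $\mathbb 1\{\chi(x)\in Q\}$ with $Q\subseteq\Gamma$, and a *menu* is a family of subsets of $\Gamma$. Our features are
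$$\Big(\prod_{k=1}^{l}\mathbb 1\{\chi_k(x)\in Q_k\}\Big)\,\mathbf x^\top\mathbf w. \tag{2}$$
All charts and menus will be fixed before any label is read.

## One Layer Model

Let $\mathcal L$ be a finite nonempty set of affine functions with slopes in $[-1,1]^d$, and let $G=\max_{\ell\in\mathcal L}\ell$. We call $Q\subseteq\Gamma$ *flat* for $\mathcal L$ if, for all $\ell\in\mathcal L$ and $y,z\in Q$,
$$G(y)-\ell(y)\le t\quad\Longrightarrow\quad G(z)-\ell(z)\le6t.$$
Singletons are flat. Given a probability measure $P$ on $\Gamma$, the *cost* of a partition $\mathcal Q$ is $\sum_{Q\in\mathcal Q}P(Q)^\gamma$. For reference, a quadratic function needs about $t^{-d/2}$ affine pieces at accuracy $t$, and that many parts of equal mass cost $t^{-2\gamma}$.

Proofs of all results are given in the appendix.

### Approximation Ability

**Theorem 1** (One menu for all convex functions) *For every $d\ge1$ and $\alpha\in(0,1)$, there is $t_0>0$ with the following property. For every $t\le t_0$ and every $P$ on $\Gamma$, there is a menu $\mathcal M$ with*
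$$|\mathcal M|\le t^{-33(d+1)}$$
*such that, for every $\mathcal L$, some partition of $\Gamma$ into flat members of $\mathcal M$ has cost at most $t^{-2\gamma-\alpha}$.*

The point is that the exponent of the menu size is linear in $d$. To see why, give each point a reference shape. If the region on which $G$ is nearly affine fills a substantial fraction of that shape, then there are few possibilities for the region. If this fails on a set of noticeable mass, we use $G$ itself to shrink the reference shapes there. Each such step removes so much volume that a point undergoes few of them. Since sums of convex functions are convex, the resulting shapes still cover the space economically.

### Necessity of Distribution Dependence

**Proposition 2** (Lower bound for oblivious menus) *For $d\ge4$, there is $c_d>0$ such that the following holds. If $|\mathcal M|\le c_d\,t^{-d\lfloor d/4\rfloor/8}$, then for some $P$ and $\mathcal L$, every partition of $\Gamma$ into flat members of $\mathcal M$ has cost at least $t^{-5\gamma/2}$.*

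Thus a menu that satisfies Theorem 1 for all $P$, with $\alpha<\gamma/2$, needs an exponent quadratic in $d$.

## Multilayer Model

We do not know how to compute the menu of Theorem 1 efficiently when $t$ is polynomially small in $n$. Depth lets us keep $t$ constant.

Fix $\delta\in(0,1]$ and put $\alpha=\delta/(3d)$. Fix $t\le t_0(d,\alpha)$ with $t^\alpha\le2^{-2d-9}$, and define
$$\tau=2^{d+4}t,\qquad \varepsilon=1/\lceil n^{2/(d+4)}\rceil,\qquad H=\min\{l:\tau^l\le\varepsilon\}.$$
From now on, $C$ and $c$ denote positive constants depending only on $d$ and $\delta$. Every input $x$ is first rounded to the nearest point $\bar x$ of $\varepsilon\mathbb Z^d\cap\Omega$. We write $x_i=\bar X_i$.

The *gate network* is a tree of units, each holding a set $S$ of sample indices. The root holds $\{1,\dots,n\}$. A unit at depth less than $H$ with $S\ne\emptyset$ does the following.

1. It picks $p_0$ among the points $x_i$, $i\in S$. It repeatedly adds the point farthest from the affine hull of those already picked, until that hull contains all its points. This defines a chart $\chi$.
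2. It forms the empirical distribution $P_S$ of $\chi(x_i)$, $i\in S$.
3. Among menus of size at most $t^{-33(d+1)}$, it finds one that minimizes, within a factor two, the worst-case $P_S$-cost of the cheapest flat partition. The worst case is over sets $\mathcal L$ whose coefficients all lie in $\rho\mathbb Z\cap[-1,1]$.
4. For every $Q$ in this menu, it creates a child holding $\{i\in S:\chi(x_i)\in Q\}$.

Step 3 is an exhaustive search over at most $C$ possibilities.

A *selection* $g$ starts at the root. At each unit that it visits, it either stops with a weight vector in $\mathcal W=(\varepsilon\mathbb Z\cap[-3d,3d])^{d+1}$, or chooses a partition of $\Gamma$ from the unit's menu and visits the corresponding children. Let $K(g)$ be the number of visited units. The prediction $g(x)$ is the sum of the features (2) over the stopping units, evaluated at $\bar x$ and clipped to $[-1,1]$. Exactly one path is active at each input.

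### Benefit of Depth

**Theorem 3** (Approximation by the deep model) *For any inputs $X_1,\dots,X_n\in\Omega$, the gate network has at most $Cn^{66}$ units. For every $f\in\mathcal D$, it has a selection $g_f$, depending only on $f$ and the inputs, such that*
$$K(g_f)+\sum_{i=1}^n\big(g_f(X_i)-f(X_i)\big)^2\le Cn^{\gamma+2\alpha}.$$

### Optimization Theory

Our estimator $\hat f$ is a selection minimizing
$$\sum_{i=1}^n\big(g(X_i)-Y_i\big)^2+\lambda K(g)\log n, \tag{3}$$
where the constant $\lambda=\lambda(d,\delta)$ is specified in the appendix. Since the gates are fixed, the objective separates over subtrees, as in dyadic CART (Donoho 1997).

**Theorem 4** (Exact training) *Building the network and finding a global minimizer of (3) take at most $Cn^{69}$ arithmetic operations.*

### Generalization Guarantee

**Theorem 5** (Near-minimax oracle inequality) *For every $d\ge1$, every $\delta\in(0,1]$, and every distribution satisfying (1),*
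$$\mathbb E\|\hat f-f^*\|^2\le(1+\delta)\inf_{f\in\mathcal D}\|f-f^*\|^2+C\,n^{-\frac4{d+4}+\delta}.$$

**Remark 1.** We may stop after $n^{70}$ operations and return zero. This happens only when $n\le C$, so it changes only the constant in Theorem 5.

The path norm of a ReLU network is the sum, over all paths from an input to the output, of the absolute product of the weights. Its relation to DC functions appears in Siahkamari et al. (2020).

**Corollary 6** (Competing with deep ReLU networks) *Theorem 5 holds with $\mathcal D$ replaced by all ReLU networks, of any depth and width, that have path norm at most one and are bounded by one on $\Omega$.*

## Conclusion

The minimax exponent of DC regression can be approached arbitrarily closely within one fixed polynomial running time, under every input distribution and without a well-specified model. Unlabeled inputs narrow the relevant shapes to a small menu, and labels are needed only to choose from it and to fit linear weights.

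This is a result about computational complexity. The exponent 69 and the constants are far too large for practice. We also do not know whether the factor $n^\delta$ can be removed. It comes from a small loss in Theorem 1 and a constant loss in each layer.

# Appendix

## Proofs for One Layer Model

In this section, constants depend only on $d$ and $\alpha$ unless stated otherwise. A *body* is a compact convex set with nonempty interior that is symmetric about the origin. By John's theorem, every body $M$ contains a centered ellipsoid $E$ with $M\subseteq\sqrt d\,E$.

### Sections of Convex Functions

For a convex $F:\mathbb R^d\to\mathbb R$, define
$$\Delta_F(x,v)=F(x+v)+F(x-v)-2F(x),\qquad M_F(x)=\{v:\Delta_F(x,v)\le t\}.$$
These *sections* are the functional form of Macbeath regions. The quantity $\Delta_F(x,v)$ is linear in $F$. As a function of $v$, it is convex, even and zero at the origin. Hence, for convex functions and $0<\eta\le1$,
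$$\tfrac1j\bigcap_{i\le j}M_{F_i}(x)\subseteq M_{F_1+\dots+F_j}(x)\subseteq\bigcap_{i\le j}M_{F_i}(x),\qquad M_{\eta F}(x)\subseteq\eta^{-1}M_F(x). \tag{4}$$
If $F$ is Lipschitz and $F-\|\cdot\|_1$ is convex, then $M_F(x)$ is a body.

The next two lemmas adapt the overlap property of Ewald, Larman, and Rogers (1970) and the packing bounds of Dudley (1974) and Arya, da Fonseca, and Mount (2017). We prove the versions that we need.

**Lemma 7** *(i) If $x+M_F(x)/8$ meets $y+M_F(y)/8$, then $M_F(y)\subseteq16M_F(x)$ and $y-x\in3M_F(x)$.*

*(ii) If $G=\max_{\ell\in\mathcal L}\ell$, then every subset of $\Gamma\cap(x+M_G(x)/2)$ is flat.*

**Proof** (i) Write $M=M_F$, and let $p$ be a supporting affine function of $F$ at $x$. Then $0\le F-p\le t$ on $x+M(x)$. If $z\in x+M(x)/2$ and $v\in M(x)/2$, it follows that $\Delta_F(z,v)\le2t$. Hence $M(x)\subseteq4M(z)$.

If moreover $z\in x+M(x)/8$, then $x\in z+M(z)/2$, so also $M(z)\subseteq4M(x)$. For a common point $z$ of the two sets, we get $M(y)\subseteq4M(z)\subseteq16M(x)$. Finally, $y-x\in M(x)/8+M(y)/8\subseteq3M(x)$.

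(ii) Let $p$ support $G$ at $x$. Take $y,z\in x+M_G(x)/2$ and $\ell\in\mathcal L$ with $G(y)-\ell(y)\le t$. The point $y'=y+(y-z)/2$ lies in $x+M_G(x)$. Thus $(\ell-p)(y')\le t$, while $(\ell-p)(y)\ge-t$. Since $z=3y-2y'$, we have $(\ell-p)(z)\ge-5t$, and so $G(z)-\ell(z)\le6t$. ■

**Lemma 8** *Suppose that $F-\|\cdot\|_1$ is convex and that $F$ has subgradients in $[-b,b]^d$. For $\beta\in(0,1)$, any family of disjoint sets $x+\beta M_F(x)$ with $x\in\Omega$ has at most $C(d,b,\beta)\,t^{-d/2}$ members.*

**Proof** On the domain of the conjugate $F^*$, put $s_x(u)=F(x)+F^*(u)-u\cdot x\ge0$. By duality,
$$\Delta_F(x,v)=\sup_{u,u'}\big[(u-u')\cdot v-s_x(u)-s_x(u')\big]. \tag{5}$$
The set $K_x=\{s_x\le t\}\subseteq[-b,b]^d$ is compact and convex, and it contains a point $u_0$ with $s_x(u_0)=0$. Let $c_x$ be its centroid within its affine hull. Group the points $x$ according to which cube of a grid, of diameter $2\sqrt t$, contains $x+c_x$. There are $O_{d,b}(t^{-d/2})$ groups.

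Let $x$ and $y$ be in the same group. Then
$$(c_x-c_y)\cdot(x-y)\le\tfrac14|x+c_x-y-c_y|^2\le t.$$
The function $A(u)=s_y(u)-s_x(u)=F(y)-F(x)+u\cdot(x-y)$ is affine. Since $A(c_y)\le t$, we have $A(c_x)\le2t$. Also, $A+t\ge0$ on $K_x$. A nonnegative affine function on a compact convex subset of $\mathbb R^d$ is at most $d+1$ times its value at the centroid. Therefore $|A|\le Bt$ on $K_x$, with $B=3(d+1)$.

If $s_x(u)=\theta t$ with $\theta>1$, then $u_0+(u-u_0)/\theta\in K_x$, so $|A(u)|\le2\theta Bt$. Thus, everywhere,
$$|A|\le2B(s_x+t),\qquad s_y\le3B(s_x+t).$$

Since $(u-u')\cdot(x-y)=A(u)-A(u')$, the first bound and (5) give $\Delta_F(x,(x-y)/(2B))\le2t$. Hence $y-x\in4BM_F(x)$. The second bound gives $\Delta_F(y,3Bv)\ge3B(\Delta_F(x,v)-2t)$. Hence $M_F(y)\subseteq9BM_F(x)$, and the same holds with $x$ and $y$ exchanged.

The sets of one group therefore lie in $x+13BM_F(x)$, and each has volume at least $(\beta/(9B))^d\operatorname{vol}M_F(x)$. Disjointness bounds their number by a constant. ■

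### Counting Shapes

**Lemma 9** *Let $\kappa=1/(32\sqrt d)$. There is a family $\mathcal E$ of ellipsoids such that, for every point $x$ and every body $M$:*

*(i) some $E\in\mathcal E$ satisfies $x+\kappa M\subseteq E\subseteq x+M/8$;*

*(ii) for $\Lambda\ge1$, at most $C(d,\Lambda)$ members of $\mathcal E$ lie in $x+\Lambda M$ and have volume at least $\operatorname{vol}(M)/\Lambda$.*

**Proof** Consider the affine invariant distance $\operatorname{vol}(E\triangle E')/\operatorname{vol}(E\cup E')$. For a small $\zeta=\zeta(d)$, an ellipsoid within distance $\zeta$ of the unit ball lies between the concentric balls of radii $1/2$ and $2$. Indeed, if it misses a point of the smaller ball, it misses a cap of the unit ball of fixed volume. If it contains the smaller ball and a point outside the larger one, it has a fixed volume outside the unit ball.

Let $\mathcal E$ be a maximal $\zeta$-separated family. For (i), approximate the John ellipsoid of $x+M/16$. For (ii), apply an affine map taking the John ellipsoid of $x+M$ to the unit ball. The ellipsoids in question then belong to a compact family depending only on $d$ and $\Lambda$, whose $\zeta$-separated subsets have bounded size. ■

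**Lemma 10** *For every body $B$ and $\nu\in(0,1]$, there is a list of at most $C\nu^{-(d+1)}$ bodies with the following property. Every body $N\subseteq B$ with $\operatorname{vol}N\ge\nu\operatorname{vol}B$ satisfies $N'/C\subseteq N\subseteq CN'$ for some $N'$ in the list.*

**Proof** After a linear map, $B$ lies in the unit ball and has volume at least $c$. Write the John ellipsoid of $N$ as $\{v:|Wv|\le1\}$, where $W$ has orthogonal rows. Their lengths satisfy $l_i\ge1$ and $\prod_il_i\le C/\nu$.

Round the entries of $W$ to the nearest multiples of $1/d$. This changes $W$ by at most $1/2$ in operator norm. Since $|Wv|\ge|v|$, it changes $|Wv|$ by a factor of at most two.

If $2^{k_i}\le l_i<2^{k_i+1}$, the rounded $i$-th row has at most $C2^{dk_i}$ possible values. There are thus at most $C\nu^{-d}$ matrices for each tuple $(k_i)$, and at most $C\log^d(C/\nu)\le C/\nu$ tuples. ■

### Proof of Theorem 1 (One Menu for All Convex Functions)

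Choose $J$ with $2^{1-J}\le\alpha/2$, and put $\mu_s=t^{2^{s+1-J}}$ for $1\le s\le J$. Then
$$\mu_{s-1}=\mu_s^{1/2},\qquad\mu_1^{-1/2}\le t^{-\alpha/2},\qquad\mu_J=t^2,\qquad\prod_s\mu_s\ge t^4.$$
We take $t$ small enough that $\mu_1\le1/2$.

Steps 1 and 2 depend only on $P$. The first uses a log-volume extremum, as in optimal design (Kiefer and Wolfowitz 1960). The second is an increment argument of the kind used for regularity lemmas (Frieze and Kannan 1999).

**Step 1: a base function.** On the convex set $\|\cdot\|_1+\mathcal C$, consider
$$\Psi(F)=\sum_{x\in\Gamma}P(x)\log\operatorname{vol}M_F(x).$$
It is bounded below, because every section contains a cube of side $ct$. Choose $F_0$ within $t^2/10$ of the infimum, and write $M_0=M_{F_0}$. Put $\Lambda=2^{d+1}$ and $c_0=1/(10d\Lambda)$. We claim that for all $G\in\mathcal C$ and $\mu\in[t^2,1]$,
$$P\{x:\ c_0\mu M_0(x)\not\subseteq M_G(x)\}\le\mu/2. \tag{6}$$

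Let $\eta=\mu/(10d)$ and $F'=(1-\eta)F_0+\eta(\|\cdot\|_1+G)$. By (4),
$$M_{F'}(x)\subseteq(1-\eta)^{-1}U_x,\qquad\text{where }U_x=M_0(x)\cap\eta^{-1}M_G(x).$$
If $x$ belongs to the event in (6), some $v\in M_0(x)$ lies outside $\Lambda U_x$. The translates $U_x+(2k/\Lambda)v$, for integers $|k|\le\Lambda/2$, are disjoint and lie in $2M_0(x)$. Hence $\operatorname{vol}U_x\le\frac12\operatorname{vol}M_0(x)$.

If the event has probability $p$, it follows that
$$-t^2/10\le\Psi(F')-\Psi(F_0)\le2d\eta-p\log2.$$
Therefore $p\le0.3\mu/\log2\le\mu/2$.

**Step 2: types.** Each $x\in\Gamma$ carries a convex function $F_x$, initially $F_0$. We run stages $s=1,\dots,J$. During stage $s$, call $G\in\mathcal C$ *new at $x$* if
$$c_0\mu_sM_0(x)\subseteq M_G(x)\quad\text{and}\quad\operatorname{vol}M_{F_x+G}(x)\le\mu_s^8\operatorname{vol}M_{F_x}(x).$$
While some $G$ is new on a set of mass greater than $\mu_s/2$, perform a *round*: add that $G$ to $F_x$ at every $x$ where it is new.

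Consider any moment of stage $s$. Suppose that $x$ has received $q_\sigma$ additions in stage $\sigma\le s$, and let $j=\sum_\sigma q_\sigma$. By (4), $M_{F_x}(x)\supseteq c_0\mu_sM_0(x)/(j+1)$. Comparing volumes gives
$$\prod_{\sigma\le s}\mu_\sigma^{-8q_\sigma}\le\Big(\frac{j+1}{c_0\mu_s}\Big)^d. \tag{7}$$
We have $\mu_\sigma\le\mu_1\le1/2$ and $\mu_s\ge\mu_1^{2^J}$. So either $8j\le d2^J$, or $2^{8j-d2^J}\le((j+1)/c_0)^d$. In both cases, $j\le C$. Since each round affects mass greater than $\mu_s/2$, stage $s$ ends after at most $C/\mu_s$ rounds.

Two points have the same *stage-$s$ type* if they took part in the same rounds up to the end of stage $s$. We identify a type with its set of points. The types partition $\Gamma$, and each stage refines the previous one. At the end of stage $s$, all points of a type $T$ carry the same function $F_T$, whose subgradients are bounded by $C$.

There are at most $C$ possible tuples $(q_\sigma)$, and each is shared by at most $\prod_\sigma(C/\mu_\sigma)^{q_\sigma}$ types. By (7),
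$$\#\{\text{stage-}s\text{ types}\}\le C\mu_s^{-d/8}. \tag{8}$$

**Step 3: the partition.** Now fix $\mathcal L$ and its maximum $G\in\mathcal C$. A point $x$ of stage-$s$ type $T$ is *$s$-good* if
$$\operatorname{vol}M_{F_T+G}(x)>\mu_s^8\operatorname{vol}M_{F_T}(x).$$
By (6) and the stopping rule, the points that are not $s$-good have mass at most $\mu_s$.

For each $s$ and each stage-$s$ type $T$, write $M=M_{F_T+G}$. Choose a maximal set of $s$-good points $x\in T$ for which the sets $x+(\kappa/17)M(x)$ are disjoint. Call these points *anchors*. By Lemma 8, there are at most $Ct^{-d/2}$ of them. By maximality and Lemma 7(i), the sets $x+\kappa M(x)$ cover the $s$-good points of $T$.

For each anchor $x$, use Lemma 9 to choose $E\in\mathcal E$ with
$$x+\kappa M(x)\subseteq E\subseteq x+M(x)/8.$$
List all the sets $T\cap E$ in order of increasing stage, and remove from each the union of its predecessors. Discard empty sets, and add the uncovered points of $\Gamma$ as singletons. This gives a partition of $\Gamma$. Since $M\subseteq M_G$, Lemma 7(ii) shows that every part is flat.

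**Step 4: the cost.** By Hölder's inequality, $k$ parts of total mass at most $\mu$ cost at most $k^{1-\gamma}\mu^\gamma=(k^{4/d}\mu)^\gamma$. By (8), the number $k_s$ of parts from stage $s$ satisfies
$$k_s^{4/d}\le Ct^{-2}\mu_s^{-1/2}.$$

- Stage 1 costs at most $Ct^{-2\gamma-\alpha/2}$.
- For $s\ge2$, the parts contain no $(s-1)$-good point. Their mass is at most $\mu_s^{1/2}$, so they cost at most $Ct^{-2\gamma}$.
- There are at most $Ct^{-d}$ uncovered points, and none is $J$-good. Their mass is at most $t^2$, so they also cost at most $Ct^{-2\gamma}$.

The total is at most $t^{-2\gamma-\alpha}$ for small $t$.

**Step 5: the menu.** Let $\mathcal M$ consist of all parts obtained in Step 3, as $\mathcal L$ varies. Singletons contribute at most $Ct^{-d}$ members.

Consider a part $Q$ obtained from $T\cap E$ at stage $s$, with anchor $x$. The pair $(x,s)$ determines the types $T_1\supseteq\dots\supseteq T_s=T$ containing $x$, independently of $G$. A predecessor from stage $\sigma$ can meet $T$ only if its type is $T_\sigma$. Let $\mathcal N_\sigma$ be the set of ellipsoids of such predecessors that meet $E$. Then
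$$Q=(T\cap E)\setminus\bigcup_{\sigma\le s}\ \bigcup_{E'\in\mathcal N_\sigma}E'.$$
It remains to count the possibilities for $E$ and the sets $\mathcal N_\sigma$, given $(x,s)$.

Fix $\sigma\le s$, and put
$$F=F_{T_\sigma},\qquad B=M_F(x),\qquad N=M_{F+G}(x).$$
The body $B$ does not depend on $G$. Since $F_T-F$ is convex, we have $E\subseteq x+N/8\subseteq x+B/8$.

Let $E'\in\mathcal N_\sigma$ have anchor $x'$. When $\sigma=s$, we also allow $E'=E$. Then $E'$ meets $E$, and
$$E'\subseteq x'+M_{F+G}(x')/8\subseteq x'+M_F(x')/8.$$
Apply Lemma 7(i) to both $F+G$ and $F$. The sections at $x'$ agree with $N$ and $B$, respectively, up to dilation by 16. Since $x'$ is $\sigma$-good, we obtain
$$\operatorname{vol}N\ge c\mu_\sigma^8\operatorname{vol}B,\qquad E'\subseteq x+5N,\qquad\operatorname{vol}E'\ge c\operatorname{vol}N.$$

If any such $E'$ exists, Lemma 10 therefore places $N$ within a constant dilation of a body $N'$ from a list of length $C\mu_\sigma^{-8(d+1)}$. This list is independent of $G$. Given $x$ and $N'$, Lemma 9(ii) leaves at most $C$ candidates for all the ellipsoids $E'$, and hence at most $2^C$ sets of them.

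Thus there are at most $C\mu_\sigma^{-8(d+1)}$ possibilities for $\mathcal N_\sigma$, including the choice of $E$ when $\sigma=s$. Multiplying over $\sigma$ and summing over $(x,s)$ gives
$$|\mathcal M|\le Ct^{-d}\prod_{\sigma\le J}\mu_\sigma^{-8(d+1)}\le Ct^{-33d-32}.$$
This is at most $t^{-33(d+1)}$ for small $t$. ■

### Proof of Proposition 2 (Lower Bound for Oblivious Menus)

Let $j=\lfloor d/4\rfloor$, $k=d-j$ and $m=t^{-d/8}$. Write points as $(y,z)\in\mathbb R^k\times\mathbb R^j$. Draw a $j\times k$ matrix $B$ with independent entries uniform on $[0,1/d]$. Let $\mathcal L=\{\pm(z-By)_i:i\le j\}$, so that $G=\|z-By\|_\infty$.

Under $P$, let $y$ be uniform on its grid and let $z$ be $By$ rounded to the grid. Then $G\le t/2$ on the support of $P$. Consequently, $G\le3t$ throughout any flat set of positive mass.

Fix $Q\in\mathcal M$ whose projection $Y$ onto the first $k$ coordinates has at least $m$ points. Suppose that two values $b,b'$ of the $i$-th row both satisfy $|z_i-b\cdot y|\le3t$ on $Q$. Then $|(b-b')\cdot y|\le7t$ on the body
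$$W=\operatorname{conv}(\pm Y)+[-\rho/2,\rho/2]^k,$$
whose volume is at least $m\rho^k$. By Santaló's inequality, the polar body satisfies $\operatorname{vol}(W)\operatorname{vol}(W^\circ)\le C$. The admissible rows therefore have volume at most $C/m$, and
$$\Pr_B[G\le3t\text{ on }Q]\le(C/m)^j.$$

For small $c_d$, a union bound gives a matrix $B$ for which every flat member of $\mathcal M$ has mass at most $mt^k\le t^{5d/8}$. A partition into such sets costs at least $(t^{5d/8})^{\gamma-1}=t^{-5\gamma/2}$. ■

## Proofs for Multilayer Model

### Proof of Theorem 3 (Approximation by the Deep Model)

Our choice of $t$ gives $\tau^{1+\alpha}\le t$. We also have $\tau^H>\tau\varepsilon$ and $(1+\alpha)(d+1)\le d+4$. Hence
$$t^{-H}\le C\varepsilon^{-(1+\alpha)}\le Cn^{2/(d+1)}. \tag{9}$$
The number of units is at most $2t^{-33(d+1)H}\le Cn^{66}$.

Let $f=f_1-f_2\in\mathcal D$. Choose supporting affine functions $\ell_i^1$ of $f_1$ and $\ell_i^2$ of $f_2$ at $x_i$. Put $\ell_i=\ell_i^1+\ell_i^2$ and
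$$D_{ij}=\ell_j(x_j)-\ell_i(x_j).$$
This is the sum of the two nonnegative numbers $(f_1-\ell_i^1)(x_j)$ and $(f_2-\ell_i^2)(x_j)$. Therefore
$$\big|f(x_j)-(\ell_i^1-\ell_i^2)(x_j)\big|\le D_{ij}\le8d. \tag{10}$$
Call $\max_{i,j\in S}D_{ij}$ the *amplitude* of $S$, with value zero for the empty set.

**Lemma 11** *Suppose that a unit at depth less than $H$ holds a nonempty set $S$ of amplitude at most $a$, where $a>0$. Its menu contains a partition whose children $S'$ have amplitude at most $\tau a$ and satisfy*
$$\sum_{S'}|S'|^\gamma\le2t^{-2\gamma-\alpha}|S|^\gamma.$$

**Proof** Let $p_0=x_o,p_1,\dots,p_r$ define the chart, and put $v_k=p_k-p_0$. Let $e_k$ be the corresponding Gram–Schmidt unit vectors. By the greedy choice, every $v=x_i-p_0$ with $i\in S$ satisfies $|e_k\cdot v|\le e_k\cdot v_k$.

Write $v=\sum_kc_kv_k$ and take the inner product with $e_k$. This gives the usual pivoting bound $|c_k|\le1+\sum_{k'>k}|c_{k'}|$, so $|c_k|\le2^d$. The unrounded chart image $z_i$ of $x_i$ therefore lies in $\Omega$.

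For $i\in S$, the function $\ell_i-\ell_o$ takes values in $[-a,a]$ at all points of $S$, and in particular at the $p_k$. Hence there is an affine function $\ell_i'$, with all coefficients in $[-1,1]$, such that
$$\ell_i'(z_j)=\frac{(\ell_i-\ell_o)(x_j)}{2^{d+1}a}\qquad\text{for all }j\in S.$$
In particular, $\ell_j'(z_j)-\ell_i'(z_j)=D_{ij}/(2^{d+1}a)\ge0$.

Round the coefficients of $\ell_i'$ to $\rho\mathbb Z$, obtaining $\tilde\ell_i$. Then
$$|\tilde\ell_i(\chi(x_j))-\ell_i'(z_j)|\le(2d+1)\rho/2\le t/2.$$
Let $\mathcal L=\{\tilde\ell_i:i\in S\}$, with maximum $G$. It follows that $(G-\tilde\ell_i)(\chi(x_i))\le t$.

By Theorem 1 and the choice of the menu, there is a flat partition for $\mathcal L$ of $P_S$-cost at most $2t^{-2\gamma-\alpha}$. If $\chi(x_i)$ and $\chi(x_j)$ lie in the same part, flatness gives $(G-\tilde\ell_i)(\chi(x_j))\le6t$. Hence $\ell_j'(z_j)-\ell_i'(z_j)\le7t$, and $D_{ij}\le\tau a$. ■

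We build $g_f$ from the root. At a unit of depth $l$ holding $S$, split by Lemma 11 if $l<H$ and $|S|\tau^{2l}\ge1$. Otherwise, stop. By induction, the visited units at depth $l$ have amplitude at most $8d\tau^l$, and their sets satisfy
$$\sum_S\big(|S|\tau^{2l}\big)^\gamma\le n^\gamma\big(2\tau^{2\gamma}t^{-2\gamma-\alpha}\big)^l\le n^\gamma t^{-2\alpha l}.$$
The last step uses $t^\alpha\le2^{-2d-9}$.

Every unit that is split contributes at least one to this sum, and at most $|\Gamma|\le C$ of its children are visited. Summing over $l<H$ and using (9), we get
$$K(g_f)\le Cn^\gamma t^{-2\alpha H}\le Cn^{\gamma+2\alpha}.$$

At a stopping unit with $S=\emptyset$, use zero weights. At any other stopping unit, pick $i\in S$ and round the coefficients of $\ell_i^1-\ell_i^2$ to $\mathcal W$. Its slopes lie in $[-2,2]$, and its intercept has absolute value at most $1+2d\le3d$.

By (10), the error at $X_j$, for $j\in S$, is at most $C(\tau^l+\varepsilon)$. Clipping does not increase it. A stopping unit has either $|S|\tau^{2l}<1$ or $\tau^l\le\varepsilon$. The total squared error is therefore at most
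$$C\big(K(g_f)+n\varepsilon^2\big)\le Cn^{\gamma+2\alpha}.\qquad■$$

### Proof of Theorem 4 (Exact Training)

Each unit computes its chart, its histogram and its children in $Cn$ operations. Its menu search compares at most $C$ sums of terms $m^\gamma$, for integers $m\le n$. Each term can be approximated within a factor two in $C\log n$ operations.

For a unit $u$ holding $S$, let $V(u)$ be the minimum of (3), restricted to $S$, over selections rooted at $u$. Then $V(u)$ equals $\lambda\log n$ plus the smaller of two quantities:

- the least loss on $S$ of a clipped affine function with weights in $\mathcal W$;
- the least sum of $V$ over the children in a partition from the menu, if $u$ has children.

Since $|\mathcal W|\le C\varepsilon^{-(d+1)}\le Cn^2$, the first takes $Cn^3$ operations. The second takes $C$ operations. Processing the $Cn^{66}$ units from the bottom up proves the claim. ■

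### Proof of Theorem 5 (Near-Minimax Oracle Inequality)

We use the complexity regularization argument of Barron (1991). A selection can be described without reference to the sample. Its description is a rooted tree, with an element of $\mathcal W$ at each leaf. Each internal node carries a partition of $\Gamma$ and at most $d+1$ points of $\varepsilon\mathbb Z^d\cap\Omega$.

There are at most $n^{CK}$ descriptions with $K$ nodes. Hence, for a constant $C_1$, the fixed countable set of all descriptions satisfies $\sum_gn^{-C_1K(g)}\le1$. Put $\eta=\delta/10$ and $\lambda=C_1/\eta$.

For a fixed description $g$, let $e=g(X)-f^*(X)$, so that $|e|\le2$. Define
$$Z(g)=(g(X)-Y)^2-(f^*(X)-Y)^2=e^2-2\xi e.$$
By (1) and the inequality $\exp(-z)\le1-z+z^2/2$ for $z\ge0$,
$$\mathbb E\exp(-\eta Z(g))\le\mathbb E\exp\big(-\eta(1-2\eta)e^2\big)\le\exp\big(-\eta(1-4\eta)\|g-f^*\|^2\big).$$
Multiply over the $n$ samples, sum over $g$ with weights $n^{-C_1K(g)}$, and apply Jensen's inequality. This yields
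$$\mathbb E\sup_g\Big[(1-4\eta)n\|g-f^*\|^2-\sum_iZ_i(g)-\lambda K(g)\log n\Big]\le0.$$

Since $\hat f$ minimizes (3), for every $f\in\mathcal D$ we have
$$(1-4\eta)\,n\,\mathbb E\|\hat f-f^*\|^2\le\mathbb E\Big[\sum_iZ_i(g_f)+\lambda K(g_f)\log n\Big].$$
The gates and $g_f$ do not depend on the labels, so the noise terms on the right have mean zero. Moreover,
$$(g_f-f^*)^2\le(1+\eta)(f-f^*)^2+(1+1/\eta)(g_f-f)^2.$$
By Theorem 3, the right-hand side is thus at most
$$(1+\eta)\,n\|f-f^*\|^2+Cn^{\gamma+2\alpha}\log n.$$
The result follows because $(1+\eta)/(1-4\eta)\le1+\delta$, $\gamma-1=-4/(d+4)$, and $2\alpha<\delta$. ■

### Proof of Corollary 6 (Competing with Deep ReLU Networks)

We show by induction that each neuron computes $g-h$, where $g$ and $h$ are convex and their Lipschitz constants for the $\ell_1$ norm are at most the path norm up to that neuron. This holds for the inputs.

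For a weighted sum, exchange $g$ and $h$ in the terms with negative weights, add the terms with absolute weights, and put the bias in the first part. For a ReLU, use $\max(g-h,0)=\max(g,h)-h$. Thus every network in the statement belongs to $\mathcal D$. ■
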